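# THE INVERSE SCATTERING PROBLEM WITH UNKNOWN POSITIONS AND ORIENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse medium scattering at a fixed frequency when each far-field pattern comes from a copy of the medium in an unknown position and orientation. No weak-scattering approximation is made. The law of the pose is also unknown, and we assume only that the incident direction, seen from the medium, has a density. In the plane, we prove that the law of the patterns determines every bounded, compactly supported, passive medium up to an orientation-preserving rigid motion. In three dimensions we prove the same, provided the scattered waves do not all continue analytically to the complement of one point. This condition holds for every medium with a jump along an exposed convex edge. We deduce a Bernstein–von Mises theorem, modulo finitely many symmetries, for almost every piecewise constant medium on a known partition. For that theorem the pose law is known and compactly supported and, in three dimensions, one cell has at least two convex corner or edge points.

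*2020 Mathematics Subject Classification.* 35R30, 32U05, 62F15.

## 1. Introduction

In this paper, we ask whether a refractive index can be recovered from far-field patterns whose incident directions have not been recorded. Let $n=2$ or $3$, write $\mathbb S=\mathbb S^{n-1}$, and fix $k>0$. Let $\mathcal Q$ be the set of compactly supported $q\in L^\infty(\mathbb R^n)$ with $\operatorname{Im}q\ge0$. For $q\in\mathcal Q$ and $d\in\mathbb S$, let $u_q=e^{ikd\cdot z}+u_q^{\rm sca}$ solve

$$\Delta u_q+k^2(1+q)u_q=0\quad\text{in }\mathbb R^n,\tag{1.1}$$

with $u_q^{\rm sca}$ radiating. The far-field pattern is defined by

$$u_q^{\rm sca}(r\hat x,d)=r^{-\frac{n-1}2}e^{ikr}\big(u_q^\infty(\hat x,d)+O(r^{-1})\big),\qquad r\to\infty .\tag{1.2}$$

The function $u_q^\infty$ on $\mathbb S\times\mathbb S$ determines $q$. See [SU87, Nac88, Nov88] for $n=3$ and [Buk08, BIY15] for $n=2$.

Furuya and Wang [FW], following Bohr [Boh22], proved a Bernstein–von Mises (BvM) theorem for piecewise constant $q$ on a known partition. In their experiment the directions are drawn at random and recorded with the data. They are also recorded in the recent theory of random measurements [APSS26].

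When identical particles pass through a beam, or a cell tumbles in a flow, the directions are again random, but they are not observed. Neither is the position of the scatterer. One cannot get around this by inverting the patterns one at a time, since a single plane wave need not determine even a homogeneous medium [Non26].

For linear forward models, this is the basic problem of single-particle imaging. For the ray transform, a generic object is determined up to a rigid motion and a reflection. This follows from common lines in three dimensions [vH87, Gon88] and from moments in two [BB00]. See [BBK+23] for the statistical theory. In the Born approximation, Kurlberg and Zickert [KZ21] proved generic uniqueness including handedness, and [QESS24] recovers the motion from common circles.

These arguments use the fact that all the patterns are restrictions of one function on $\mathbb R^n$, the Fourier transform of the object. Under multiple scattering no such function is available, and reciprocity links two patterns through only one common value. To our knowledge, no uniqueness theorem was known for (1.1) with unknown poses.

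We prove such a theorem. The competing medium is an arbitrary element of $\mathcal Q$, the contrast may be large, and the aperture and the range of orientations may be arbitrarily small. For $n=2$ there is no exceptional medium. For $n=3$ we exclude an explicit class of media, all of which radiate like a multipole at a single point. We then extend the BvM theorem of [FW] to unobserved poses with a known law, for almost every true parameter and, if $n=3$, under a corner condition on one cell.

Our replacement for common lines is the growth of high-order multipole coefficients. Its exponential rate defines a plurisubharmonic function of the complexified incident direction. This function is bounded above, hence constant. Almost every pattern therefore carries the same growth data, rigidly attached to the medium. These data fix the position and, in three dimensions, the orientation up to rotations about one axis. Reciprocity removes the remaining freedom.

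The radius of continuation that we use comes from the work of Kusiak and Sylvester on the scattering support [KS03]. The principle that growth does not depend on a holomorphic parameter, outside a small set, goes back to Lelong; see [LG86].

The paper is organized as follows. Section 2 describes the model and states the main results. Section 3 discusses their consequences and limits. Section 4 develops the analytic tools, and Section 5 contains the proofs. Two standard facts about the statistical experiment are verified in Appendix A.

## 2. General framework and main results

A *pose* is an element $g=(R,t)$ of the group $SE(n)$ of motions $z\mapsto Rz+t$ with $R\in SO(n)$. We write $(g\cdot q)(z)=q(g^{-1}z)$. Fix a beam direction $e\in\mathbb S$ and a nonempty open aperture $\mathcal A\subset\mathbb S$. The *snapshot* of $q$ in the pose $g$ is

$$f_q(g)=u^\infty_{g\cdot q}(\cdot,e)|_{\mathcal A}\in L^2(\mathcal A).$$

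In the frame of the medium, the incident direction is $d(g)=R^Te$. A Borel probability measure $\mu$ on $SE(n)$ is called *diffuse* if $d(g)$ has a density on $\mathbb S$ when $g\sim\mu$. The translation and the rotation about the beam may depend on $d(g)$ in any way. We denote by $\Lambda_{q,\mu}$ the law of $f_q(g)$.

**Definition 2.1.** Let $n=3$. A medium $q\in\mathcal Q$ is *point-like* if there is $c\in\mathbb R^3$ such that, for every $d\in\mathbb S$, the field $u_q^{\rm sca}(\cdot,d)$ continues from a neighbourhood of infinity to a solution of $\Delta w+k^2w=0$ in $\mathbb R^3\setminus\{c\}$. It is *exceptional* if, in addition, $q$ is not radial about $c$ and the backscattering map

$$\beta:\mathbb S^2\to\mathbb C\simeq\mathbb R^2,\qquad\beta(d)=e^{-2ikc\cdot d}u_q^\infty(-d,d),$$

has identically vanishing Jacobian.

The following is the main result of the paper.

**Theorem 2.2.** *Let $q,q'\in\mathcal Q$. If $n=3$, assume that $q$ is not exceptional.*

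*(a) There is a null set $E\subset\mathbb S$, depending on $q$ and $q'$, such that for all poses with $d(g),d(g')\notin E$,*

$$f_q(g)=f_{q'}(g')\quad\Longrightarrow\quad g\cdot q=g'\cdot q'.$$

*(b) Let $\mu,\mu'$ be diffuse. If $\Lambda_{q,\mu}$ and $\Lambda_{q',\mu'}$ are not mutually singular, then $q'=h\cdot q$ for some $h\in SE(n)$. If they are equal, then the random media $g\cdot q$, $g\sim\mu$, and $g'\cdot q'$, $g'\sim\mu'$, have the same law.*

The hypothesis for $n=3$ can often be read off from the geometry.

**Definition 2.3.** Let $p\in L^\infty(\mathbb R^3)$ have compact support $K$. A point $z_0\in K$ is a *corner* of $p$ if $p|_K$ has a nonzero essential limit at $z_0$, and $z_0$ has a neighbourhood $V$ with the following properties.

- $V\setminus K$ lies in the unbounded component of $\mathbb R^3\setminus K$.
- A $C^1$ diffeomorphism maps $V$ onto a ball centred at $0$, $z_0$ to $0$, and $K\cap V$ onto the part of a closed convex cone in that ball. The cone has nonempty interior and is a proper subset of a closed half-space.

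Every point of an exposed convex edge, straight or curved, at which $p$ jumps is thus a corner.

**Proposition 2.4.** *Let $n=3$.*

*(a) A medium $q\in\mathcal Q$ with two distinct corners is not point-like.*

*(b) Let $p_1,\dots,p_J$ be bounded and compactly supported, and let $p_1$ have two distinct corners. Then the $\theta\in\mathbb C^J$ for which $\sum_j\theta_jp_j$ is a point-like element of $\mathcal Q$ form a null set.*

We now describe the statistical experiment. Let $B_1,\dots,B_J$ be disjoint, nonempty, bounded open sets, and put

$$q_\theta=\sum_{j=1}^J\theta_j\chi_{B_j},\qquad\theta\in\Theta=\Theta_1^J\subset\mathbb C^J\simeq\mathbb R^{2J}.$$

Here $\Theta_1$ is a compact rectangle with nonempty interior in the closed upper half-plane. Let $\mu$ be a known, compactly supported, diffuse pose law. Given receivers $\hat x_1,\dots,\hat x_S\in\mathcal A$, we observe $Z_N=(Y_1,\dots,Y_N)$, where

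$$Y_i=G_\theta(g_i)+\varepsilon_i,\qquad G_\theta(g)=\big(f_{q_\theta}(g)(\hat x_s)\big)_{s=1}^S\in\mathbb C^S\simeq\mathbb R^{2S}.\tag{2.1}$$

The $g_i\sim\mu$ and $\varepsilon_i\sim\mathcal N_{2S}(0,I)$ are all independent, and the $g_i$ are not observed. Let $P_\theta$ be the law of $Y_1$, with score $\dot\ell_\theta$ and information matrix $\mathbb N_\theta$. The prior $\Pi$ has a continuous positive density $\pi$ on $\Theta$.

A symmetry of the partition may permute the cells without changing the data. Let $\mathfrak S$ be the group of coordinate permutations $\sigma$ such that $P_{\sigma\theta}=P_\theta$ for all $\theta\in\Theta$. Given the true parameter $\theta_0$, let $\theta^\flat$ be a point of the orbit $\mathfrak S\theta$ nearest to $\theta_0$.

**Theorem 2.5.** *If $n=3$, assume that some $\chi_{B_j}$ has two distinct corners. Let $S\ge4J+n(n+1)+1$. For almost every choice of receivers in $\mathcal A^S$ and almost every $\theta_0\in\Theta$, the matrix $\mathbb N_{\theta_0}$ is invertible, and for $\theta\sim\Pi(\cdot|Z_N)$,*

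$$\Big\|\mathcal L\big(\sqrt N(\theta^\flat-T_N)\,\big|\,Z_N\big)-\mathcal N_{2J}(0,\mathbb N_{\theta_0}^{-1})\Big\|_{\rm TV}\xrightarrow{P_{\theta_0}^N}0,\tag{2.2}$$

*where $T_N=\theta_0+N^{-1}\sum_{i\le N}\mathbb N_{\theta_0}^{-1}\dot\ell_{\theta_0}(Y_i)$. If no element of $SE(n)$ permutes the cells nontrivially (up to null sets), then $\mathfrak S$ is trivial and $\theta^\flat=\theta$.*

## 3. Consequences of Theorem 2.2

Taking $q'=q$ in part (a) shows that, outside a null set of directions, a snapshot determines its own pose up to the symmetries of $q$. Since the motion $h$ in part (b) preserves orientation, a chiral medium covered by the theorem is distinguished from its mirror image.

The ray transform does not detect handedness, and in the plane it has further ambiguities. For example, the projections of all centred homogeneous ellipses of unit mass are dilates of one profile. Theorem 2.2 shows that planar scattering has no such degeneracy.

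The theorem also gives consistency when the medium and the pose law are both unknown and infinite-dimensional. Let $\mathcal K\subset\mathcal Q$ be compact in $L^2$, bounded in $L^\infty$, and supported in a fixed ball. Let $\mathcal M$ consist of the laws on a fixed compact subset of $SE(n)$ under which $d(g)$ has a density bounded by a fixed constant. This set is weakly compact. Suppose that $Y_i$ is the sequence of coefficients of $f_q(g_i)$ in an orthonormal basis of the real Hilbert space underlying $L^2(\mathcal A)$, each with independent standard Gaussian noise.

**Corollary 3.1.** *Let $(q_0,\mu_0)$ lie in the support of a prior $\Pi$ on $\mathcal K\times\mathcal M$. If $n=3$, assume that $q_0$ is not exceptional. Then for every $\epsilon>0$, almost surely under $(q_0,\mu_0)$,*

$$\Pi\Big(\inf_{h\in SE(n)}\|q-h\cdot q_0\|_{L^2}\ge\epsilon\;\Big|\;Y_1,\dots,Y_N\Big)\to0 .$$

*Proof.* By the Lippmann–Schwinger equation, $(q,g)\mapsto f_q(g)$ is continuous. Hence $(q,\mu)\mapsto\Lambda_{q,\mu}$ is continuous in the Wasserstein distance $W_2$. By convexity, the Kullback–Leibler divergence between two laws of $Y_1$ is at most half the squared $W_2$ distance of their snapshot laws.

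Schwartz's theorem [GVdV17, Section 6.4] now shows that the posterior concentrates on weak neighbourhoods of the true law of $Y_1$. The parameter set in the display is compact, and so is its set of laws. That set does not contain the true law, by Gaussian deconvolution and Theorem 2.2(b). □

**Remark 3.2.** Some assumption on the pose laws is needed, since point masses reduce the problem to a single far-field pattern. The null set of parameters in Theorem 2.5 cannot be dropped in general either. If $\sigma\in\mathfrak S\setminus\{1\}$ fixes $\theta_0$, then the score vanishes in the directions $\sigma v-v$, so $\mathbb N_{\theta_0}$ is singular.

**Remark 3.3.** We do not know whether Theorem 2.2 holds for exceptional media. Reciprocity and growth estimates alone cannot decide this. The polynomial kernels $(b\cdot(\hat x\times d))^2$, $b\in\mathbb R^3\setminus\{0\}$, satisfy both. Up to rotation, their patterns depend only on $|d\times b|$, so uniformly oriented snapshots for different values of $|b|$ have overlapping laws. We do not claim that these kernels come from media.

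## 4. Analytic aspects of the far-field pattern

Let $\Phi$ be the radiating fundamental solution of the Helmholtz equation, and let $B=B(0,R_0)$ contain the supports under consideration. In $B$ we have $u_q=e^{ikd\cdot z}+k^2\Phi*(qu_q)$, and

$$u_q^\infty(\hat x,d)=\int_Be^{-ik\hat x\cdot z}\psi_d(z)\,dz,\qquad\psi_d=C_n\,q\,u_q(\cdot,d),\tag{4.1}$$

with a constant $C_n\neq0$. The integral equation extends $d\mapsto\psi_d\in L^2(B)$ holomorphically to the complex sphere $\Sigma=\{d\in\mathbb C^n:d\cdot d=1\}$. In particular, $u_q^\infty$ is real-analytic on $\mathbb S\times\mathbb S$. The uniqueness theorem quoted in the Introduction therefore takes the following form.

**(U)** *If $q,q'\in\mathcal Q$ and $u_q^\infty(\cdot,d)=u_{q'}^\infty(\cdot,d)$ for all $d$ in a nonempty open subset of $\mathbb S$, then $q=q'$.*

We also use reciprocity [CK19] and the transformation rule for $g=(R,t)$:

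$$u_q^\infty(\hat x,d)=u_q^\infty(-d,-\hat x),\qquad u^\infty_{g\cdot q}(\hat x,d)=e^{ik(d-\hat x)\cdot t}\,u_q^\infty(R^T\hat x,R^Td).\tag{4.2}$$

**4.1. Facts from pluripotential theory.** We abbreviate plurisubharmonic to psh and allow the constant $-\infty$. Let $v_l$ be psh and locally uniformly bounded above on a connected complex manifold $X$. Put $v=\limsup_l v_l$, and let $v^*$ be its upper semicontinuous regularization. The following facts are standard [BT82, Kli91].

- **(P1)** $v^*$ is psh, and $v=v^*$ outside a pluripolar set.
- **(P2)** If $v\le A$ on $X$, then $\limsup_l\sup_Lv_l\le A$ for every compact $L\subset X$ (Hartogs' lemma).
- **(P3)** Pluripolar sets have Lebesgue measure zero. A pluripolar subset of $\mathbb C^m$ meets $\mathbb R^m$ in a null subset of $\mathbb R^m$. Hence a pluripolar subset of $\Sigma$ meets $\mathbb S$ in a null subset of $\mathbb S$.

Call $X$ *Liouville* if every psh function on $X$ that is bounded above is constant. The space $\mathbb C^m$ is Liouville. So is the complement of the zero set of a nonzero entire function, by removal of singularities. So is $\Sigma$, because polar coordinates give a holomorphic map $\mathbb C^{n-1}\to\Sigma$ whose image has full measure. From (P1) we get:

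- **(P4)** If $X$ is Liouville and $v$ is bounded above, then $v=\sup_Xv$ outside a pluripolar set.

**4.2. The centre of a medium.** Let $f(\hat x)=\int_Be^{-ik\hat x\cdot z}\psi(z)\,dz$ with $\psi\in L^2(B)$. For $c\in\mathbb R^n$, let $r_f(c)$ be the infimum of the $r>0$ such that $f$ is the far-field pattern of a radiating solution in $\{|z-c|>r\}$. By its definition, $r_f$ is $1$-Lipschitz.

Let $\mathcal C=\{\nu\in\mathbb C^n\setminus\{0\}:\nu\cdot\nu=0\}$. Let $\mathcal C_1\subset\mathcal C$ consist of the vectors $\omega+i\omega'$ with $\omega,\omega'\in\mathbb R^n$ orthonormal. For $\nu\in\mathcal C$, define

$$M_l[f](\nu,c)=\frac1{\gamma_l}\int_{\mathbb S}e^{ikc\cdot\hat x}f(\hat x)(\nu\cdot\hat x)^l\,d\hat x,\qquad\gamma_l=\frac{2\pi^{n/2}(-ik/2)^l}{\Gamma(l+n/2)} .$$

The polynomial $(\nu\cdot x)^l$ is harmonic, so the Funk–Hecke formula gives

$$M_l[f](\nu,c)=\int_B\psi(z)\,(\nu\cdot(z-c))^l\,\mathcal J_l(k|z-c|)\,dz .$$

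Here $\mathcal J_l(r)=\Gamma(l+\frac n2)(2/r)^{l+n/2-1}J_{l+n/2-1}(r)$, which is bounded by $1$ for real $r$. Thus

$$|M_l[f](\nu,c)|\le\|\psi\|_{L^1}\big(|\nu|(R_0+|c|)\big)^l.\tag{4.3}$$

The next lemma is essentially contained in [KS03].

**Lemma 4.1.** *We have*

$$r_f(c)=\limsup_{l\to\infty}\ \max_{\nu\in\mathcal C_1}|M_l[f](\nu,c)|^{1/l}.\tag{4.4}$$

*If $f\ne0$, then $r_f$ attains its minimum at exactly one point.*

*Proof.* Moving the origin to $c$ multiplies $f$ by $e^{ikc\cdot\hat x}$, so take $c=0$. Write $f=\sum f_l$ in spherical harmonics. A radiating solution outside a ball is the sum of its multipole series [CK19]. By the large-order asymptotics of Hankel functions, the $l$th term has norm $e^{o(l)}s^{-l}\|f_l\|_{L^2}/|\gamma_l|$ on the sphere of radius $s$. Hence

$$r_f(0)=\limsup_l\big(\|f_l\|_{L^2}/|\gamma_l|\big)^{1/l}.$$

Up to powers of $l$, the norm $\|f_l\|_{L^2}$ is comparable to $\max_{\nu\in\mathcal C_1}|\int f\,(\nu\cdot\hat x)^l|$. This is immediate for $n=2$. For $n=3$ it follows by averaging the square over rotations of $\nu$ and using Schur orthogonality. This proves (4.4).

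The complement of the union of two closed balls is connected. By Rellich's lemma, radiating solutions with far field $f$ outside each of the two balls therefore glue to a solution outside their intersection. An entire radiating solution vanishes, so for $f\neq0$ the balls must meet. This gives $r_f(c)+r_f(c')\ge|c-c'|$, and so $r_f$ attains its minimum $r_*$.

If $c\neq c'$ were both minimizers, the same gluing would give

$$r_f\Big(\frac{c+c'}2\Big)\le\Big(r_*^2-\frac{|c-c'|^2}4\Big)^{1/2}<r_*,$$

which is impossible. □

**Lemma 4.2.** *Let $0\ne q\in\mathcal Q$, and put $f_d=u_q^\infty(\cdot,d)$ and $\rho_q(c)=\sup_{d\in\mathbb S}r_{f_d}(c)$. For almost every $d\in\mathbb S$ we have $r_{f_d}=\rho_q$ on $\mathbb R^n$. In particular, $\rho_q$ has a unique minimizer $c_q$.*

*Proof.* Fix $c$. The functions

$$v_l(d)=\frac1l\log\max_{\nu\in\mathcal C_1}|M_l[f_d](\nu,c)|$$

are psh on $\Sigma$. By (4.3),

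$$v_l(d)\le l^{-1}\log\|\psi_d\|_{L^1}+\log\big(\sqrt2(R_0+|c|)\big).$$

So they are locally uniformly bounded above, and their upper limit is bounded above on all of $\Sigma$. By (P3), (P4) and (4.4), $r_{f_d}(c)=\rho_q(c)$ for almost every $d\in\mathbb S$.

Apply this to all $c\in\mathbb Q^n$ and use that both sides are $1$-Lipschitz. Finally, $f_d\neq0$ for almost every $d$, by (U) and analyticity, so Lemma 4.1 applies. □

For $n=3$, a nonzero $q$ is point-like exactly when $\rho_q(c_q)=0$. The point $c$ in Definition 2.1 is then $c_q$.

**4.3. An invariant that detects rotations.** Let $n=3$. On the connected manifold $\mathcal C\times\Sigma$, consider

$$V_q(\nu,d)=\limsup_{l\to\infty}\frac1l\log\big|M_l[u_q^\infty(\cdot,d)](\nu,0)\big| .$$

By (4.3) and (P1), $V_q^*$ is psh and at most $\log(R_0|\nu|)$. Since $\Sigma$ is Liouville, it does not depend on $d$:

$$V_q^*(\nu,d)=I_q(\nu).\tag{4.5}$$

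The function $I_q$ is psh on $\mathcal C$, and $I_q(\lambda\nu)=I_q(\nu)+\log|\lambda|$ for $\lambda\in\mathbb C\setminus\{0\}$. If $I_q\equiv-\infty$, then (P2) on $\mathcal C_1\times\mathbb S$ and (4.4) show that $q$ is point-like.

**Lemma 4.3.** *Let $I\not\equiv-\infty$ be psh on $\mathcal C$, with $I(\lambda\nu)=I(\nu)+\log|\lambda|$. Let $W$ be a connected complex manifold, and let $P:W\to SO(3,\mathbb C)$ be holomorphic and equal to the identity at some point. Suppose that $I\circ P(w)=I$ for all $w\in W$. Then those matrices $P(w)$ that are real fix a common unit vector in $\mathbb R^3$.*

*Proof.* Let $\mathcal G$ be the group of all $P\in SO(3,\mathbb C)$ with $I\circ P=I$.

Suppose first that $\mathcal G$ is bounded. The eigenvalues $1,\lambda,\lambda^{-1}$ of each of its elements then have modulus one, so the trace is real. The holomorphic function $\operatorname{tr}P(w)$ is therefore the constant $3$. A real rotation with trace $3$ is the identity.

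Suppose next that $\mathcal G$ is unbounded. The conic $\mathcal C/\mathbb C^*$ is a Riemann sphere, on which $SO(3,\mathbb C)\simeq PSL(2,\mathbb C)$ acts by Möbius maps. For a local holomorphic section $s$ of $\mathcal C\to\mathcal C/\mathbb C^*$, the function $I\circ s$ is subharmonic. Changing $s$ adds a harmonic function. The Riesz measures thus define a finite positive measure $m$ on the conic, and $m$ is invariant under $\mathcal G$. It is nonzero, since otherwise $\log|\nu|-I(\nu)$ would be a smooth strictly subharmonic function on a compact surface.

We now argue as in Furstenberg's lemma [Fur76]. Take $P_j\to\infty$ in $\mathcal G$ and represent them by $2\times2$ matrices of norm one. A subsequence converges to a matrix of rank one. So there are points $p_\pm$ such that $P_jp\to p_+$ for all $p\ne p_-$. We may also assume that $P_jp_-\to p_0$. If $F$ is continuous and vanishes at $p_+$ and $p_0$, then

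$$\int F\,dm=\int F\circ P_j\,dm\to0 .$$

Hence $\operatorname{supp}m$ consists of one or two points.

Since $W$ is connected, every $P(w)$ fixes each of these points. Thus all $P(w)$ preserve a line $\mathbb C(\omega+i\omega')$ with $\omega+i\omega'\in\mathcal C_1$. A real rotation preserving this line fixes $\omega\times\omega'$. □

**4.4. Rotations about a fixed axis.** The next lemma, for $n=2$ or $3$, is the step that uses reciprocity.

**Lemma 4.4.** *Let $a,a'$ be symmetric real-analytic functions on $\mathbb S\times\mathbb S$, and let $(P_s)_{s\in\mathbb R}$ be a one-parameter subgroup of $SO(n)$. Let $\alpha$ be a real-valued real-analytic function on a nonempty connected open set $U\subset\mathbb S$, such that $\varphi(y)=P_{\alpha(y)}y$ has open image. If*

$$a(x,y)=a'(P_{\alpha(y)}x,P_{\alpha(y)}y)\qquad(x,y\in U),$$

*then either $\alpha$ is constant, or $a'(P_sx,P_sy)=a'(x,y)$ for all $s,x,y$.*

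*Proof.* Suppose that $\alpha$ is not constant, and set $b(x,y)=\partial_s\,a'(P_sx,P_sy)|_{s=0}$. By the symmetry of $a$ and $a'$, the function $s\mapsto a'(P_sx,P_sy)$ takes the same value at $\alpha(x)$ and at $\alpha(y)$. Hence

$$\int_0^1b(P_{s(\tau)}x,P_{s(\tau)}y)\,d\tau=0,\qquad s(\tau)=\alpha(y)+\tau(\alpha(x)-\alpha(y)),\tag{4.6}$$

whenever $\alpha(x)\ne\alpha(y)$. Such pairs are dense, so (4.6) holds on $U\times U$.

For unit vectors $v\perp y$, expand

$$b(y\cos\epsilon+v\sin\epsilon,\,y)=\sum_{j\ge0}\epsilon^jb_j(y,v).$$

If $b\not\equiv0$, then by analyticity there is a least $j$ with $b_j\not\equiv0$. Put $x=y\cos\epsilon+v\sin\epsilon$ in (4.6), divide by $\epsilon^j$, and let $\epsilon\to0$. We obtain

$$b_j(\varphi(y),P_{\alpha(y)}v)=0\qquad(y\in U,\ v\perp y).$$

So the analytic function $b_j$ vanishes on all unit tangent vectors over the open set $\varphi(U)$, and hence identically. This contradiction shows that $b\equiv0$. □

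**4.5. Corners.** The last lemma is a version of the principle that corners scatter [BPS14]. We prove it by blow-up, in the spirit of [SS21].

**Lemma 4.5.** *Let $n=3$, let $p$ have a corner at $z_0$, and let $u$ be continuous on $\mathbb R^3$ with $u(z_0)\ne0$. If $f$ is the far-field pattern of $\Phi*(pu)$, then $r_f(c)>0$ for every $c\ne z_0$.*

*Proof.* Suppose that $f$ is the far field of a radiating solution $\tilde w$ in $\mathbb R^3\setminus\{c\}$. Put $w=\Phi*(pu)-\tilde w$. Near $z_0$, this continuous function vanishes outside $\operatorname{supp}p$, and $\Delta w=-k^2w-pu$ is bounded.

Let $w_r(x)=r^{-2}w(z_0+rx)$. Let $D$ be the interior of the tangent cone of $\operatorname{supp}p$ at $z_0$. As $r\to0$, we have $\Delta w_r\to\kappa\chi_D$ in $L^2_{\rm loc}$, with $\kappa\neq0$. Also, $w_r$ eventually vanishes on each compact subset of $\mathbb R^3\setminus\bar D$.

The second derivatives of $w$ lie in BMO near $z_0$. So $w_r$ is within bounded $H^2(B(0,1))$ distance of a polynomial of degree at most two. These polynomials are bounded, because $w_r$ vanishes on a fixed ball. By scaling, $w_r$ is bounded in $H^2_{\rm loc}(\mathbb R^3)$.

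A weak limit $w_0$ satisfies $\Delta w_0=\kappa\chi_D$, is of class $C^1$, and vanishes outside $D$. For $\lambda>0$, the function $\lambda^{-2}w_0(\lambda x)-w_0(x)$ is harmonic and vanishes on an open set. So $w_0$ is homogeneous of degree two.

Each $\partial_jw_0$ is then harmonic in $D$, zero on $\partial D$, and homogeneous of degree one. If it is nonzero, it gives a Dirichlet eigenfunction on $D\cap\mathbb S^2$ with eigenvalue $2$. But $2$ is the first eigenvalue of a hemisphere, and $D\cap\mathbb S^2$ lies in a hemisphere and omits an open part of it. Hence $\nabla w_0=0$, contradicting $\kappa\ne0$. □

## 5. Proofs of Theorems

We first treat an analytic family of coincidences between patterns.

**Proposition 5.1.** *Let $q,q'$ be as in Theorem 2.2. Let $d\mapsto h_d=(R_d,t_d)\in SE(n)$ be real-analytic on a nonempty open set $U\subset\mathbb S$. Suppose that $\varphi(d)=R_d^Td$ is a diffeomorphism onto an open set, and that*

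$$u_q^\infty(\cdot,d)=u^\infty_{h_d\cdot q'}(\cdot,d)\qquad(d\in U).\tag{5.1}$$

*Then $q=h_{d_0}\cdot q'$ for some $d_0\in U$.*

*Proof.* If one of the media is zero, then so is the other, by (4.2) and (U). Assume that both are nonzero.

Choose $d_0\in U$. If $q$ is point-like and the Jacobian of $\beta$ is not identically zero, choose $d_0$ where this Jacobian does not vanish. This is possible by analyticity. Replacing $q'$ by $h_{d_0}\cdot q'$, we may assume that $h_{d_0}$ is the identity. We must show that $q=q'$. We shrink $U$ to a connected neighbourhood of $d_0$ whenever convenient.

*Step 1: translations.* Let $f_d$ and $f'_d$ be the patterns of $q$ and $q'$. By (5.1) and (4.2),

$$r_{f_d}(c)=r_{f'_{\varphi(d)}}(h_d^{-1}c).$$

Since $\varphi$ is a diffeomorphism, Lemma 4.2 gives $\rho_q=\rho_{q'}\circ h_d^{-1}$ for almost every $d\in U$. Comparing minimizers, we get $c_q=h_dc_{q'}$, and by continuity this holds for all $d\in U$. In particular $c_q=c_{q'}$. Translate both media so that this point is the origin. Then $t_d=0$.

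Put $a(x,y)=u_q^\infty(-x,y)$ and $a'(x,y)=u_{q'}^\infty(-x,y)$. These functions are symmetric by reciprocity, and (5.1) becomes

$$a(x,y)=a'(R_y^Tx,R_y^Ty)\qquad(x\in\mathbb S,\ y\in U).\tag{5.2}$$

*Step 2: the plane, and rotations with a common axis.* Suppose that $n=2$, or that $n=3$ and the $R_y$ fix a common unit vector. Near $d_0$ we can write $R_y^T=P_{\alpha(y)}$ as in Lemma 4.4, with $\alpha(d_0)=0$. In both alternatives of that lemma, (5.2) gives $a=a'$ on $\mathbb S\times U$. Hence $q=q'$ by (U). This completes the case $n=2$.

*Step 3: $n=3$ and $q$ is not point-like.* Extend $R_d$ holomorphically to a small connected neighbourhood $W$ of $d_0$ in $\Sigma$. It takes values in $SO(3,\mathbb C)$, and $\varphi$ maps $W$ biholomorphically onto an open subset of $\Sigma$. For real $d\in W$, a change of variables in the definition of $M_l$ gives

$$M_l[f_d](\nu,0)=M_l[f'_{\varphi(d)}](R_d^T\nu,0).$$

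By analytic continuation, this holds on $\mathcal C\times W$. Hence $V_q(\nu,d)=V_{q'}(R_d^T\nu,\varphi(d))$ there.

The map $(\nu,d)\mapsto(R_d^T\nu,\varphi(d))$ is a homeomorphism between open subsets of $\mathcal C\times\Sigma$, so the identity passes to the upper regularizations. By (4.5),

$$I_q(\nu)=I_{q'}(R_d^T\nu)\qquad(\nu\in\mathcal C,\ d\in W).$$

Taking $d=d_0$ gives $I_{q'}=I_q$. Since $q$ is not point-like, $I_q\not\equiv-\infty$. By Lemma 4.3, the rotations $R_d$ with $d\in W\cap\mathbb S$ fix a common unit vector, and Step 2 applies.

*Step 4: $n=3$ and $q$ is point-like but not exceptional.* If $q$ is radial, then $a(x,y)=a(R_y^Tx,R_y^Ty)$. So (5.2) gives $a=a'$ on $\mathbb S\times\varphi(U)$, and (U) applies.

Otherwise $\beta(y)=a(y,y)$ has invertible differential near $d_0$. Put $\beta'(y)=a'(y,y)$. By symmetry, $D\beta(y)=2D_xa(y,y)$, and likewise for $\beta'$. Differentiating (5.2) in $x$ at $x=y$ gives

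$$D\beta(y)=D\beta'(\varphi(y))\,R_y^T\quad\text{on }T_y\mathbb S .$$

On the other hand, (5.2) gives $\beta=\beta'\circ\varphi$, so

$$D\beta(y)=D\beta'(\varphi(y))\,D\varphi(y).$$

It follows that $D\beta'(\varphi(y))$ is invertible and that $D\varphi(y)=R_y^T$ on $T_y\mathbb S$. Thus $\varphi$ is a local isometry of the round sphere, hence the restriction of one orthogonal matrix. This matrix agrees with $R_y^T$ on $y$ and on $T_y\mathbb S$. So $R_y$ is constant, and equals the identity. Now (5.2) and (U) give $q=q'$. □

*Proof of Theorem 2.2.* Consider

$$\mathcal Z=\Big\{(d,h)\in\mathbb S\times SE(n):\ \|u_q^\infty(\cdot,d)-u^\infty_{h\cdot q'}(\cdot,d)\|^2_{L^2(\mathbb S)}=0\Big\}.$$

This is the zero set of a real-analytic function. It is therefore a countable union of connected real-analytic submanifolds [BM88], which we call strata. For $h=(R,t)$, put $\pi_1(d,h)=d$ and $\pi_2(d,h)=R^Td$.

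Call a stratum *good* if each of $\pi_1,\pi_2$ is a submersion at some point of it. On any other stratum, one of the two maps is nowhere a submersion, and its image is null by Sard's theorem. Let $E$ be the union of these null images.

On a good stratum, the points where both maps are submersions are dense, by analyticity. At such a point, the kernels of the two differentials have codimension $n-1$, so they have a common complement. A small analytic submanifold of the stratum tangent to this complement is the graph of a map $d\mapsto h_d$ as in Proposition 5.1. Hence the points $(d,h)$ with $q=h\cdot q'$ are dense in the stratum. This condition is closed, so it holds on the whole stratum.

Now let $f_q(g)=f_{q'}(g')$ with $d(g),d(g')\notin E$, and put $h=g^{-1}g'$. Then $f_q(g)=f_{h\cdot q'}(g)$. By analyticity in $\hat x$ and (4.2), the point $(d(g),h)$ belongs to $\mathcal Z$. Its images under $\pi_1$ and $\pi_2$ are $d(g)$ and $d(g')$, so it lies on a good stratum. Thus $q=h\cdot q'$, which proves (a).

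For (b), choose $\sigma$-compact sets $L,L'\subset\{g:d(g)\notin E\}$ with $\mu(L)=\mu'(L')=1$. The $\sigma$-compact sets $f_q(L)$ and $f_{q'}(L')$ carry the two laws. If the laws are not mutually singular, these sets intersect, and (a) applies.

If the laws are equal, we can couple $g\sim\mu$ and $g'\sim\mu'$ so that $f_q(g)=f_{q'}(g')$ almost surely. Then $g\cdot q=g'\cdot q'$ almost surely, by (a). □

*Proof of Proposition 2.4.* (a) Let $c\in\mathbb R^3$, and choose a corner $z_0\ne c$. By Lemma 4.5, it suffices to find $d$ with $u_q(z_0,d)\ne0$.

Put $K=\operatorname{supp}q$. The scattered field at $z_0$ is a bounded linear functional of the incident field in $L^2(K)$. So there is $m\in L^2(K)$ with

$$u_q(z_0,d)=e^{ikd\cdot z_0}+\int_Km(z)e^{ikd\cdot z}\,dz .$$

If this vanished for all $d$, then $\Phi(\cdot-z_0)+\Phi*m$ would have zero far field. It would then vanish in the unbounded component of $\mathbb R^3\setminus K$. This is impossible, since $z_0$ lies on the boundary of that component and $\Phi*m$ is bounded.

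(b) Put $p_\theta=\sum_j\theta_jp_j$. Let $\mathcal O$ be the set of $\theta\in\mathbb C^J$ for which $u\mapsto u-k^2\Phi*(p_\theta u)$ is invertible on $L^2(B)$. It contains $0$ and every $\theta$ with $p_\theta\in\mathcal Q$. Its complement is the zero set of a regularized Fredholm determinant, which is entire. Hence $\mathcal O$ is connected and Liouville.

Fix $d\in\mathbb S$. The pattern $f_\theta=u^\infty_{p_\theta}(\cdot,d)$ is holomorphic in $\theta\in\mathcal O$. Let $f^B=\partial_{\theta_1}f_\theta|_{\theta=0}$. This is the far field of $k^2\Phi*(p_1e^{ikd\cdot z})$. By Lemma 4.5 and the two corners, $r_{f^B}(c)>0$ for every $c$.

For fixed $c$, apply (P4) to $l^{-1}\log\max_{\nu\in\mathcal C_1}|M_l[f_\theta](\nu,c)|$ on $\mathcal O$, as in Lemma 4.2. This gives

$$r_{f_\theta}(c)=\bar r(c):=\sup_{\theta'\in\mathcal O}r_{f_{\theta'}}(c)\quad\text{for almost every }\theta .$$

By Cauchy's estimate, for a small fixed $\epsilon>0$,

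$$|M_l[f^B](\nu,c)|\le\epsilon^{-1}\sup_{|\theta|\le\epsilon}|M_l[f_\theta](\nu,c)|.$$

Together with (P2) and (4.4), this yields $r_{f^B}(c)\le\bar r(c)$. Using rational $c$ and continuity, we conclude that $r_{f_\theta}\ge r_{f^B}>0$ on $\mathbb R^3$ for almost every $\theta$. □

*Proof of Theorem 2.5.* Choose receivers as in Lemma A.1. The moments $m_\alpha(\theta)=E_\theta Y_1^\alpha$ are real-analytic near $\Theta$. They determine $P_\theta$, which has Gaussian tails.

*Step 1: identifiability.* Suppose that $P_\theta=P_{\theta_0}$. Dividing characteristic functions shows that $G_\theta(g)$ and $G_{\theta_0}(g)$ have the same law. Evaluation at the receivers is continuous and injective on the compact set of snapshots involved. Hence $\Lambda_{q_\theta,\mu}=\Lambda_{q_{\theta_0},\mu}$.

Almost every $\theta_0$ has distinct nonzero entries. By Proposition 2.4(b), Theorem 2.2 applies to $q_{\theta_0}$ for almost every $\theta_0$. For such $\theta_0$ we obtain $q_\theta=h\cdot q_{\theta_0}$ with $h\in SE(n)$. Comparing values, $\theta=\sigma\theta_0$ for a permutation $\sigma$, and $h$ permutes the cells accordingly. In particular, the last assertion of the theorem holds.

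If $\sigma\notin\mathfrak S$, then some function $m_\alpha(\sigma\theta)-m_\alpha(\theta)$ is not identically zero on $\Theta$, so its zero set is null. Therefore

$$\{\theta\in\Theta:P_\theta=P_{\theta_0}\}=\mathfrak S\theta_0\quad\text{for almost every }\theta_0 .\tag{5.3}$$

*Step 2: the information matrix.* We use the Jacobian of the moments, as in [BBK+23]. Let $r$ be the maximal dimension of $\operatorname{span}_\alpha\nabla m_\alpha(\theta)$ over the interior of $\Theta$. Near a point where it is attained, $r$ of the moments have independent gradients, and these span the gradients of all the others.

If $r<2J$, all moments are thus constant on a submanifold of positive dimension through each nearby point. This contradicts (5.3). So $r=2J$, and by analyticity the gradients span $\mathbb R^{2J}$ at almost every $\theta_0$.

If $\mathbb N_{\theta_0}v=0$ at such a point, then $v\cdot\dot\ell_{\theta_0}=0$ almost surely. Hence

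$$v\cdot\nabla m_\alpha(\theta_0)=E_{\theta_0}\big[Y_1^\alpha\,v\cdot\dot\ell_{\theta_0}(Y_1)\big]=0$$

for all $\alpha$, and so $v=0$.

*Step 3: the posterior.* Fix an interior $\theta_0$ with distinct entries for which Steps 1 and 2 hold, and set

$$\Theta^\flat=\{\theta\in\Theta:|\theta-\theta_0|\le|\sigma\theta-\theta_0|\text{ for all }\sigma\in\mathfrak S\}.$$

This compact set is a neighbourhood of $\theta_0$ and contains no other point of $\mathfrak S\theta_0$. The likelihood is $\mathfrak S$-invariant. So the posterior law of $\theta^\flat$ is the posterior in the model $\Theta^\flat$ with prior density $\sum_{\sigma\in\mathfrak S}\pi(\sigma\theta)$.

Let $\epsilon>0$. By (5.3), continuity and compactness, the expectations of finitely many bounded continuous functions separate $P_{\theta_0}$ from $\{P_\theta:\theta\in\Theta^\flat,\ |\theta-\theta_0|\ge\epsilon\}$ by a positive margin. Their sample means give uniformly consistent tests.

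The parametric BvM theorem [VdV00, Theorem 10.1] requires such tests, differentiability in quadratic mean at $\theta_0$, an invertible information matrix, and a prior density that is continuous and positive at $\theta_0$. Lemma A.2 supplies the differentiability, and (2.2) follows. □

## Appendix A. Receivers and differentiability in quadratic mean

The first lemma is Sontag's dimension count [Son02]; see also [APSS26].

**Lemma A.1.** *Let $S\ge4J+n(n+1)+1$. For almost every $(\hat x_1,\dots,\hat x_S)\in\mathcal A^S$, evaluation at these points is injective on $\{f_{q_\theta}(g):\theta\in\Theta,\ g\in SE(n)\}$.*

*Proof.* The pattern $F_p=u^\infty_{g\cdot q_\theta}(\cdot,e)$ depends analytically on $p=(\theta,g)$, for $\theta$ in a neighbourhood of $\Theta$. The pairs $(p,p')$ with $F_p\ne F_{p'}$ form an open set $X$ of dimension $4J+n(n+1)<S$.

The equations $F_p(\hat x_s)=F_{p'}(\hat x_s)$, $1\le s\le S$, define an analytic subset of $X\times\mathbb S^S$. Its fibre over each point of $X$ is a product of $S$ proper analytic subsets of $\mathbb S$. Its dimension is therefore at most $\dim X+S(n-2)<S(n-1)$. So its projection to $\mathbb S^S$ is null. □

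**Lemma A.2.** *The model (2.1) is differentiable in quadratic mean at every interior point of $\Theta$.*

*Proof.* With $\phi$ the standard Gaussian density, $P_\theta$ has the positive density

$$p_\theta(y)=\int\phi(y-G_\theta(g))\,d\mu(g).$$

Both $G_\theta(g)$ and $\nabla_\theta G_\theta(g)$ are continuous on the compact set $\Theta\times\operatorname{supp}\mu$. Hence $\sqrt{p_\theta(y)}$ is $C^1$ in $\theta$, and

$$|\dot\ell_\theta(y)|\le C(1+|y|),\qquad p_\theta(y)\le Ce^{-|y|^2/4}.$$

By dominated convergence, $\mathbb N_\theta$ is finite and continuous. These are the hypotheses of [VdV00, Lemma 7.6], which gives the claim. □
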